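# Optimal estimates of eigenvector error from $k$ eigenvalues, for a covariance ensemble with Dyson statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data and large sample size $n$, the mean square error of the $i$th eigenvector of a sample covariance matrix is asymptotic to $h_i/n$, where $h_i$ depends on all $p$ population eigenvalues. Taylor, Restrepo and Meyer proposed to estimate $h_i$ from the spectral density $\rho$ and two eigengaps. We determine how far this approach can be improved by using more population eigenvalues. We consider a bulk eigenvalue $\lambda_i=\lambda$ in an ensemble whose unfolded spectrum is Dyson's circular $\beta$-ensemble; $\beta=1$ gives the local statistics of the Gaussian orthogonal ensemble. Errors are measured in probability, in units of $[\lambda p\rho(\lambda)]^2$, as $p\to\infty$ with $k\le p^{1/3}$. Given the $k\to\infty$ nearest eigenvalues on each side, the best possible error is asymptotically normal with standard deviation $1/(2\sqrt\beta\,k^2)$, and an explicit formula attains it. The nearest eigenvalues are not the best choice: fewer than $4k$ suitably spread eigenvalues give error of order $k^{-5/2}$. No rule that reads $k$ eigenvalues, even adaptively, improves on this order. In particular, the relative error of the two-gap formula does not tend to zero in this ensemble.

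*Keywords:* covariance matrix, empirical eigenvector, circular ensemble, optimal prediction, lower bound.

*Math Subject Classification:* 60B20, 62H25, 62M20

## 1. Introduction

Principal component analysis replaces the eigenvectors of a covariance matrix by those of a sample covariance matrix, and its users need to know how large the resulting error is. Consider $n$ Gaussian observations with a $p\times p$ covariance matrix whose eigenvalues are $\lambda_1<\dots<\lambda_p$. Let $\mathbf u_i$ and $\tilde{\mathbf u}_i$ be the population and sample eigenvectors, with aligned signs. For fixed $p$ and $n\to\infty$, the classical theory (Anderson, 1963) gives

$$
n\,\mathbb E\|\mathbf u_i-\tilde{\mathbf u}_i\|^2\to h_i,\qquad h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}. \tag{1.1}
$$

For finite-sample results, see Koltchinskii & Lounici (2017) and Wahl (2019). Our subject is the coefficient $h_i$.

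Evaluating the sum in (1.1) term by term takes the whole spectrum. To avoid this, Taylor, Restrepo & Meyer (2016) let the covariance matrix be random, with a known limiting spectral density $\rho$ and eigengaps like those of the Gaussian orthogonal ensemble (GOE). For $\lambda_i=\lambda$ and $s^\pm=|\lambda_{i\pm1}-\lambda|$, they proposed

$$
h_i\approx\lambda^2\left[\frac1{(s^-)^2}+\frac1{(s^+)^2}+p\rho(\lambda)\left(\frac1{s^-}+\frac1{s^+}\right)\right]. \tag{1.2}
$$

Their derivation replaces the remaining eigenvalues by the density $\rho$, under the stated assumption that the resulting remainder is of lower order. They support (1.2) numerically and use it to approximate the distribution of $h_i$ across the ensemble. This leaves open how accurate any formula based on a few eigenvalues can be, and which eigenvalues it should use.

We answer both questions for a bulk eigenvalue of an ensemble with density $\rho$ and exact circular $\beta$-ensemble statistics, for $k\le p^{1/3}$. Our first main result finds the smallest error obtainable from the $k$ nearest eigenvalues on each side as $k\to\infty$. The relative error has order $k^{-2}$, and we give the sharp constant and an optimal formula. Our second main result reduces the order to $k^{-5/2}$ by choosing different eigenvalues. Our third main result shows that no selection of $k$ eigenvalues, adaptive or not, achieves a better order.

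We know of no earlier lower bound for this problem, although several lines of work are close to it. Inverse-square sums have been studied without observing the neighbors: Sierant et al. (2019) found the law of a randomly weighted version, the fidelity susceptibility, and Fang (2026) computed means of such sums. Chhaibi & Najnudel (2018) and Dereudre et al. (2021) study the opposite conditioning, in which the points outside a window are given. The semicircular weight in our optimal formula goes back to Dyson & Mehta (1963), who used it to estimate the mean spacing by a linear statistic.

Central limit theorems for linear statistics are well known (Johansson, 1998; Lambert, 2021), and they predict the error of any smooth linear formula. Our first result requires a conditional limit theorem, because it must also exclude every nonlinear formula. For this we adapt the use of Stein's method by Lambert, Ledoux & Webb (2019). Our use of convexity in the gap variables is close to that of Boursier (2021). The uneven sampling in our second result follows the design principle of Sacks & Ylvisaker (1966).

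Section 2 specifies the model and states the results. Section 3 gives two checks on the constants, and Section 4 discusses the scope of the results. All proofs are in the appendices.

## 2. Main results

### 2.1 Model specification and assumptions

As in Taylor et al. (2016), we fix a value $\lambda$ and consider the matrices in the ensemble that have $\lambda$ as an eigenvalue. Its index $i$ is random, and we write $h=h_i$. The population eigenvectors play no role.

**Assumption 2.1.** The probability density $\rho$ has compact support in $(0,\infty)$ and is positive and Lipschitz in a neighborhood of $\lambda$.

Let $F$ and $Q$ be the distribution and quantile functions of $\rho$, and put $\tau=F(\lambda)\in(0,1)$.

**Assumption 2.2.** For a fixed $\beta>0$, the angles $2\pi F(\lambda_j)$ form the circular $\beta$-ensemble conditioned to contain $2\pi\tau$. Explicitly, let $0=x_0<x_1<\dots<x_{p-1}<p$ have density proportional to

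$$
\prod_{0\le j<l<p}D_{jl}^{\beta},\qquad D_{jl}=\frac p\pi\left|\sin\frac{\pi(x_j-x_l)}p\right|, \tag{2.1}
$$

and set $x_{j+p}=x_j+p$ for $j\in\mathbb Z$. The eigenvalues are the $p$ numbers $Q(\tau+x_j/p)$ with $0\le\tau+x_j/p<1$.

For $\beta=1$, the local limit of (2.1) is that of the GOE bulk (Mehta, 2004). Thus Assumption 2.2 replaces the generalized Wigner surmise used by Taylor et al. with the statistics that the surmise approximates.

Whenever $1\le i+j\le p$, we have

$$
x_j=p\,[F(\lambda_{i+j})-F(\lambda)],
$$

so reading $x_j$ is equivalent to reading $\lambda_{i+j}$. We call $j$ the *offset*. Our formulas use only offsets $|j|\le p^{2/3}$, all of which lie in this range with probability tending to one. Our lower bounds allow every offset.

The natural unit for $h$ is

$$
A=[\lambda\,p\,\rho(\lambda)]^2 .
$$

Both $h/A$ and $A/h$ are bounded in probability (Lemma A.2), so errors in this unit are comparable to relative errors.

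**Definition 2.3.** A *$k$-eigenvalue rule* selects a random set $J$ of at most $k$ nonzero offsets. For each fixed set $J_0$, the event $\{J=J_0\}$ must be determined by $i$ and $(x_j)_{j\in J_0}$. The rule returns a measurable function $\hat h$ of the data $\mathcal T=(i,J,(x_j)_{j\in J})$. It may depend in any way on $p,\beta,\rho$ and $\lambda$.

This covers procedures that request eigenvalues one at a time, choosing each index from the previous answers. It also covers requests for the two eigenvalues that bracket a chosen point. Our lower bounds are uniform over rules, so they extend to randomized rules by conditioning on the random seed.

Assumptions 2.1 and 2.2 are in force throughout. Limits are taken as $p\to\infty$, with $k=k(p)$, and $Z$ denotes a standard normal variable.

### 2.2 Main result 1: The best estimate from the nearest eigenvalues

Define

$$
\hat h^{\rm near}_k=A\left[\sum_{0<|j|\le k}\frac{\sqrt{(1-x_j^2/k^2)_+}}{x_j^2}+\frac\pi k-\frac1{2k^2}\right],\qquad \sigma_k=\frac{A}{2\sqrt\beta\,k^2}. \tag{2.2}
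$$

**Theorem 1.** *Suppose that $k\to\infty$ and $k\le p^{1/3}$.*

*(a) For every sequence of measurable functions $\hat h$ of $(i,x_{-k},\dots,x_k)$ and every $t>0$,*

$$
\limsup_{p\to\infty}\mathbb P\big(|\hat h-h|\le t\sigma_k\big)\le\mathbb P(|Z|\le t).
$$

*(b) The estimate (2.2) attains this bound: $(h-\hat h^{\rm near}_k)/\sigma_k$ converges in law to $Z$.*

The proof is in Appendix B.

Part (a) and Fatou's lemma show that every such estimate has mean square error at least $(1-o(1))\sigma_k^2$. Formula (2.2) reduces the weight of the outer observed terms, even though they are known exactly. It thereby uses the positions of the observed eigenvalues to predict those of the unobserved ones.

### 2.3 Main result 2: A better choice of eigenvalues

For $k\ge2$, read the $4k-2$ eigenvalues at the offsets

$$
\pm1,\dots,\pm k\qquad\text{and}\qquad\pm\lfloor k^2/r\rfloor,\quad r=1,\dots,k-1. \tag{2.3}
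$$

Put $\bar x_j=x_j$ at these offsets, interpolate linearly in $j$ between them, and put $\bar x_j=j$ for $|j|>k^2$. Define

$$
\hat h^{\rm spread}_k=A\sum_{j\in\mathbb Z\setminus\{0\}}\bar x_j^{-2}. \tag{2.4}
$$

**Theorem 2.** *If $2\le k\le p^{1/3}$, then $k^{5/2}(\hat h^{\rm spread}_k-h)/A$ is bounded in probability.*

The proof is in Appendix C.

The gain has a simple heuristic explanation. The eigenvalues at offsets between $k$ and $2k$ can move together by about one spacing. Each changes $h/A$ by about $k^{-3}$, for a total of $k^{-2}$. The offsets (2.3) detect such collective motion. The remaining displacements add like independent errors, for a total of $\sqrt k\,k^{-3}$.

### 2.4 Main result 3: A lower bound for every choice of eigenvalues

**Theorem 3.** *There is a constant $K_\beta$, depending only on $\beta$, with the following property. If $1\le k\le p^{1/3}$, then for every sequence of $k$-eigenvalue rules and every $\varepsilon\in(0,1)$,*

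$$
\limsup_{p\to\infty}\mathbb P\big(|\hat h-h|\le\varepsilon A k^{-5/2}\big)\le K_\beta\,\varepsilon^{2/7}.
$$

The proof is in Appendix D. The theorem allows bounded $k$, which gives the following consequence.

**Corollary 4.** *For $1\le k\le p^{1/3}$, there are $k$-eigenvalue rules with $\hat h/h\to1$ in probability if and only if $k\to\infty$. In particular, neither (1.2) nor any other function of the two adjacent gaps has vanishing relative error.*

Taken together, the theorems determine the cost of a prescribed accuracy. Fix a confidence level in $(0,1)$, let $p\to\infty$, and then let $\delta\to0$. Error at most $\delta A$ requires order $\delta^{-1/2}$ nearest eigenvalues, but only order $\delta^{-2/5}$ freely chosen ones. Both orders are attained.

## 3. Checks of the main results

We report no simulations. The following two calculations check the constants in (2.2) and are not used in the proofs.

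### 3.1 The equally spaced spectrum

If $x_j=j$, then $\sum_{j\ne0}x_j^{-2}=\pi^2/3\approx3.290$, whereas (1.2) gives $4$ in the same units. The bracket in (2.2) equals $3.178$, $3.250$ and $3.271$ for $k=2,3,4$. These errors are close to $0.6\,k^{-5/2}$, which is consistent with the absence of a bias of order $k^{-2}$.

### 3.2 The variance

The error of (2.2) is essentially a linear statistic with test function

$$
g(t)=\frac{1-\sqrt{(1-t^2)_+}}{t^2},\qquad g(0)=\frac12,\qquad\int g=\pi. \tag{3.1}
$$

The usual variance formula for a linear statistic with test function $\phi$ is $[\phi]^2/(2\pi^2\beta)$, where

$$
[\phi]^2=\iint\left(\frac{\phi(s)-\phi(t)}{s-t}\right)^2ds\,dt. \tag{3.2}
$$

With the conjugate function $V_*$ of Appendix B.4, we find $[g]^2=-2\pi\int V_*g'=\pi^2/2$. The variance is therefore $1/(4\beta)$, in agreement with Theorem 1.

## 4. Discussion

The proposal of Taylor et al. is sound in that a slowly growing number of eigenvalues determines $h$ to vanishing relative error. In our ensemble, a bounded number cannot do so, and the nearest eigenvalues are suboptimal by a power of $k$.

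Part of this conclusion depends only on local statistics. Consider a second ensemble such that, for each fixed $m$, the Prokhorov distance between the two laws of $(x_{-m},\dots,x_m,h/A)$ tends to zero. Let $\hat h/A$ be a $p$-independent function of finitely many prescribed $x_j$, continuous where $x_{\pm1}\ne0$. By tightness and continuous mapping, its error has the same subsequential limit laws in both ensembles. Our bounds therefore transfer to such formulas when $p\to\infty$ before $k\to\infty$. For arbitrary measurable or adaptive rules, our proofs use the density (2.1).

There are two further restrictions. The rules read exact population eigenvalues, so sampling noise is not included. Also, Theorem 3 limits the information contained in $k$ eigenvalues; it does not constrain algorithms that use other operations, such as linear solves. We have not determined the best constant in the rate $k^{-5/2}$.

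# Appendices

Constants $K$ may depend on $\beta,\rho,\lambda$, a moment order and any fixed test function. They never depend on $p$, $k$ or the rule. Constants $K_\beta$ depend only on $\beta$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

## A. Estimates for the ensemble

### A.1 Fluctuations of the points

Put $\xi_j=x_j-j$. This sequence is $p$-periodic, and $\xi_0=0$. The map $(x_j)\mapsto(x_{j+1}-x_1)$ permutes the gaps cyclically and preserves (2.1). Hence the gaps are stationary with mean one, and $\mathbb E\xi_j=0$.

The negative logarithm of (2.1) has Hessian $\mathsf M$ given by

$$
\langle y,\mathsf My\rangle=\beta\sum_{0\le j<l<p}\frac{(y_j-y_l)^2}{D_{jl}^2},\qquad y_0=0. \tag{A.1}
$$

This form is positive definite, so the law is log-concave. We use two standard facts.

- The inequality of Brascamp & Lieb (1976) gives $\operatorname{Var}\langle c,x\rangle\le\mathbb E\langle c,\mathsf M^{-1}c\rangle$ for every fixed vector $c$.
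- An affine function $Y\not\equiv0$ of a log-concave vector satisfies $\|Y\|_q\le Kq\|Y\|_1$ for $q\ge1$ (Borell, 1974) and $\mathbb P(|Y|\le t\|Y\|_1)\le Kt$ (Guédon, 1999), with absolute constants.

Let $|j-l|_p$ be the distance on the cycle $\mathbb Z_p$. For $d\in\mathbb R^{\mathbb Z_p}$, set

$$
[d]_p^2=\sum_{0\le j<l<p}\frac{(d_j-d_l)^2}{|j-l|_p^2}\le K\sum_ld_l^2 .
$$

**Lemma A.1.** *For $q\ge1$, there is a constant $K$ depending only on $\beta$ and $q$ such that*

$$
\Big\|\sum_{l\in\mathbb Z_p}d_l(\xi_{l+1}-\xi_l)\Big\|_q\le K[d]_p .
$$

*Proof.* The sum equals $\sum_jc_j\xi_j$, where $c_j=d_{j-1}-d_j$. It is centered, so by Borell's inequality it suffices to bound its variance.

Let $\Delta$ be the symmetric operator with $\langle d,\Delta d\rangle=[d]_p^2$. At a nonzero frequency $\theta\in(2\pi/p)\mathbb Z\cap[-\pi,\pi]$, its eigenvalue is

$$
\sum_{l\in\mathbb Z_p\setminus\{0\}}\frac{1-\cos l\theta}{|l|_p^2}\ge\Big\lfloor\frac\pi{|\theta|}\Big\rfloor\frac{2\theta^2}{\pi^2}\ge\frac{|\theta|}\pi .
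$$

Since $\sum c_j=0$, we can solve $\Delta w=c$. The bound $|\hat c(\theta)|\le|\theta||\hat d(\theta)|$ and Parseval's identity give $[w]_p\le\pi[d]_p$.

Now $\langle c,y\rangle=\sum_{j<l}(w_j-w_l)(y_j-y_l)/|j-l|_p^2$. By Cauchy–Schwarz and (A.1),

$$
\sup_{y\ne0,\ y_0=0}\frac{\langle c,y\rangle^2}{\langle y,\mathsf My\rangle}\le\frac1\beta\sum_{j<l}\frac{(w_j-w_l)^2}{|j-l|_p^4}D_{jl}^2 .
$$

The left side is the quadratic form in the Brascamp–Lieb inequality. The chord $D_{jl}$ is at most a sum of $|j-l|_p$ consecutive gaps, so Borell's inequality gives $\mathbb ED_{jl}^2\le K|j-l|_p^2$. The variance is therefore at most $K_\beta[w]_p^2$. ∎

If $d$ is the indicator of an arc of $m$ indices, then $[d]_p^2\le\sum_{r\ge1}2\min(r,m)/r^2\le K\log(2+m)$. By periodicity and Markov's inequality, for all $j\ne0$,

$$
\|\xi_j\|_q\le K\sqrt{\log(2+|j|)},\qquad\mathbb P(|\xi_j|\ge|j|/2)\le K_\beta|j|^{-4}. \tag{A.2}
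$$

We also need two counting estimates. For $R,r\ge1$, define

$$
Y_j(r)=\sum_{l\in\mathbb Z}\min\{r^{-2},(x_l-x_j)^{-2}\},
$$

where the term $l=j$ equals $r^{-2}$. By stationarity and (A.2),

$$
\|Y_j(r)\|_2\le\sum_l\min\{r^{-2},4l^{-2}\}+K_\beta r^{-2}\sum_{l\ne0}l^{-2}\le K_\beta/r .
$$

Splitting at $|j|=2R$, (A.2) also gives $\sum_j\mathbb P(|x_j|\le R)^{1/2}\le K_\beta R$. The inequalities of Minkowski and Cauchy–Schwarz now yield

$$
\big\|\#\{j:|x_j|\le R\}\big\|_2\le K_\beta R,\qquad\mathbb E\sum_{j:|x_j|\le R}Y_j(r)\le K_\beta\frac Rr. \tag{A.3}
$$

### A.2 Reduction to an inverse-square sum

Define

$$
H=\sum_{j\in\mathbb Z\setminus\{0\}}\frac1{x_j^2}=\sum_{j=1}^{p-1}\frac{(\pi/p)^2}{\sin^2(\pi x_j/p)}+\frac{\pi^2}{3p^2},\qquad\Gamma=\sup_{j\ne0}\frac{j}{x_j}\ge1. \tag{A.4}
$$

**Lemma A.2.** *The variables $\Gamma$, $H$ and $1/H$ are bounded in probability, and*

$$
h/A=H+O_{\mathbb P}(p^{-1}\log p).
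$$

*For $k\le p^{1/3}$, the remainder is therefore $o_{\mathbb P}(k^{-5/2})$.*

*Proof.* For $t\ge2$, Guédon's inequality and (A.2) give

$$
\mathbb P(\Gamma>t)\le K\sum_{j\ge1}\min\{t^{-1},j^{-4}\},
$$

which tends to zero as $t\to\infty$. Moreover, $x_1^{-2}\le H\le\pi^2\Gamma^2/3$ and $\mathbb Ex_1=1$. This proves the first assertion.

Assumption 2.1 gives $Q(\tau+y)=\lambda+y/\rho(\lambda)+O(y^2)$ near $y=0$. Hence, for nonzero $y\in(-\tau,1-\tau)$,

$$
\left|\frac{\lambda Q(\tau+y)}{(Q(\tau+y)-\lambda)^2}-\frac{\lambda^2\rho(\lambda)^2}{y^2}\right|\le\frac K{|y|}.
$$

The points $x_j$ that do not correspond to eigenvalues satisfy $|x_j|\ge p\min(\tau,1-\tau)$. There are $p$ points per period, so together they contribute at most $K/p$ to $H$. Thus

$$
|h/A-H|\le\frac Kp\Big(1+\sum_{0<|j|<p}|x_j|^{-1}\Big)\le\frac{K\,\Gamma\log p}p .\qquad∎
$$

### A.3 Moving the unobserved points

Fix a rule with data $\mathcal T$. Call $v$ *admissible* if it is a smooth $p$-periodic function, chosen measurably from $\mathcal T$, that vanishes at $0$, at $-p\tau$ and at every observed point. Define $\partial_v=\sum_{j=1}^{p-1}v(x_j)\,\partial/\partial x_j$ and

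$$
S_v=\sum_{j=1}^{p-1}v'(x_j)\mathbf 1_{\{x_j\text{ unobserved}\}}+\beta\sum_{0\le j<l<p}\big(v(x_j)-v(x_l)\big)\frac\pi p\cot\frac{\pi(x_j-x_l)}p. \tag{A.5}
$$

Points are identified modulo $p$ here. The functions $v$ used in Appendices B and D vanish in a neighborhood of each observed point, so the indicator can be omitted there.

**Lemma A.3.** *Let $v$ be admissible.*

*(a) Suppose that, given $\mathcal T$, the function $G$ is continuously differentiable in the unobserved points, with $G$ and $\partial_vG$ bounded. Then*

$$
\mathbb E[\partial_vG+GS_v\mid\mathcal T]=0 .
$$

*(b) Suppose that $|v|\le1$, that $|v'|\le1/r$, and that $v$ vanishes outside $[-R,R]+p\mathbb Z$, for deterministic $R,r\ge1$. Then $\mathbb ES_v^2\le K_\beta R/r$.*

*Proof.* (a) By Definition 2.3, conditioning on $\mathcal T$ only fixes the observed coordinates and the number $i$ of points in $[-p\tau,0]$. The other coordinates have density proportional to (2.1) on the resulting polytope.

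The flow of $\dot x=v(x)$ preserves order and fixes $0$, $-p\tau$ and the observed points. It therefore maps this polytope onto itself. Change variables by the flow in the integral defining $\mathbb E[G\mid\mathcal T]$, and differentiate at time zero. The Jacobian gives the first sum in (A.5), and the ratio of densities gives the second. Differentiation under the integral is valid because the ratio of each new chord to the old one extends smoothly and positively to coincident points.

(b) The function $S_v$ is smooth on the closed polytope. Direct differentiation gives

$$
\partial_vS_v=S_{vv'}-\sum_{j\text{ unobserved}}v'(x_j)^2-\beta\sum_{j<l}\frac{(v(x_j)-v(x_l))^2}{D_{jl}^2}.
$$

Apply (a) with $G=S_v$, and then to the admissible function $vv'$ with $G=1$. This yields

$$
\mathbb ES_v^2=\mathbb E\Big[\sum_{j\text{ unobserved}}v'(x_j)^2+\beta\sum_{j<l}\frac{(v(x_j)-v(x_l))^2}{D_{jl}^2}\Big].
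$$

Since $D_{jl}^{-2}=\sum_{m\in\mathbb Z}(x_j-x_l-mp)^{-2}$, the bracket is at most $K_\beta\sum_{|x_j|\le R}Y_j(r)$. The claim follows from (A.3). ∎

## B. Derivation of main result 1

Throughout this appendix, $J=\{\pm1,\dots,\pm k\}$, $k\to\infty$ and $k\le p^{1/3}$. Put

$$
W=k^2\big(H-\hat h^{\rm near}_k/A\big).
$$

We show that $W$ is close to a multiple of $S_v$ for an admissible $v$. Lemma A.3(a) then becomes Stein's characterization of the normal law, conditionally on the data.

By (A.2) with $q=30$ and a union bound, the event

$$
\mathcal G=\{|\xi_j|\le(k+|j|)^{1/10}\text{ for all }j\in\mathbb Z\}
$$

has probability tending to one. All error terms stated on $\mathcal G$ are bounded uniformly over that event.

### B.1 Linear functionals of the displacements

Call a continuous function $\phi$ *regular* if it is twice continuously differentiable away from $\pm1$ and

$$
\begin{aligned}
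|\phi^{(m)}(t)|&\le K\big||t|-1\big|^{1/2-m}&&(|t|\le3,\ m=1,2),\\
|\phi^{(m)}(t)|&\le K|t|^{-2-m}&&(|t|\ge\tfrac32,\ m=0,1,2).
\end{aligned}
$$

The function $g$ in (3.1) is regular. Let $U$ be the piecewise linear function with $U(j/k)=\xi_j$, and define

$$
X(\phi)=\int\phi'U=\sum_jw_j(\phi)\,\xi_j,\qquad w_j(\phi)=\int\phi'(t)\,(1-|kt-j|)_+\,dt .
$$

**Lemma B.1.** *For regular $\phi$, we have $\limsup\|X(\phi)\|_2\le K_\beta[\phi]$, with $[\phi]$ as in (3.2).*

*Proof.* Use a smooth cutoff at scale $k$ to write $\phi=\phi_1+\phi_2$, where $\phi_1$ is supported in $[-2k,2k]$ and $\phi_2$ vanishes on $[-k,k]$. Then $|\phi_2|\le Kt^{-2}$ and $|\phi_2'|\le K|t|^{-3}$. By (A.2), $\|X(\phi_2)\|_2\to0$. Also $[\phi_2]\to0$, because $\phi_2$ and $\phi_2'$ tend to zero in $L^2(\mathbb R)$.

Integration by parts gives $X(\phi_1)=-\sum_ld_l(\xi_{l+1}-\xi_l)$, where $d_l$ is the mean of $\phi_1$ on $I_l=[l/k,(l+1)/k]$. For large $p$, the sequence $d$ is supported in $[-p/4,p/4]$. Take representatives in $(-p/2,p/2]$. Every pair that contributes to $[d]_p$ then satisfies $|j-l|_p\ge|j-l|/3$.

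For $j\ne l$, we have $|s-t|\le2|j-l|/k$ on $I_j\times I_l$. Jensen's inequality therefore gives

$$
\frac{(d_j-d_l)^2}{(j-l)^2}\le4\iint_{I_j\times I_l}\left(\frac{\phi_1(s)-\phi_1(t)}{s-t}\right)^2ds\,dt .
$$

Thus $[d]_p\le6[\phi_1]$, and Lemma A.1 completes the proof. ∎

### B.2 Linearization of the error

**Lemma B.2.** *On $\mathcal G$, we have $W=X(g)+o(1)$.*

*Proof.* From (2.2) and $g(0)=1/2$,

$$
W=\sum_{j\in\mathbb Z}g(x_j/k)-\pi k+k^2\sum_{|j|>k}\frac{\sqrt{(1-x_j^2/k^2)_+}}{x_j^2}.
$$

On $\mathcal G$, the last sum has $O(k^{1/10})$ nonzero terms. Each contributes $O(k^{-9/20})$ to $W$, so their total is $o(1)$.

Since $g'$ is integrable, Euler's summation formula and the Riemann–Lebesgue lemma for periodic functions give

$$
\sum_jg(j/k)-\pi k=\int g'(t)\big(kt-\lfloor kt\rfloor-\tfrac12\big)\,dt\to0 .
$$

It remains to sum $e_j=g(x_j/k)-g(j/k)-w_j(g)\xi_j$. There are three ranges.

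- If $\big||j|-k\big|\le k^{1/5}$, we use that $g$ is Hölder continuous with exponent $1/2$ and that $|w_j(g)|\le Kk^{-1/2}$. This gives $|e_j|\le Kk^{-2/5}$, for a total of $O(k^{-1/5})$.
- For the other $|j|\le2k$, Taylor's theorem gives $|e_j|\le Kk^{1/5}k^{-1/2}\big||j|-k\big|^{-3/2}$, for a total of $O(k^{-3/10})$.
- For $|j|>2k$, it gives $|e_j|\le Kk^2|j|^{1/5-4}$, for a total of $O(k^{-4/5})$. ∎

### B.3 Linearization of $S_v$

Write $V^\sharp(s)=\pi^{-1}\,\mathrm{p.v.}\!\int V(t)(s-t)^{-1}dt$ for the Hilbert transform. Fix an odd function $V\in C_c^\infty(\mathbb R\setminus[-1,1])$, supported in $[-B,B]$ with $B\ge2$. Then $V^\sharp$ is smooth, and it is regular because $\int V=0$.

Choose $\delta>0$ such that $V$ vanishes on $[-1-\delta,1+\delta]$. If $|x_{\pm k}|<(1+\delta)k$, let $v$ be the $p$-periodic extension of $V(x/k)$. Otherwise let $v=0$. For large $p$, this $v$ is admissible, and the first case holds on $\mathcal G$.

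**Lemma B.3.** *The variables $S_v$ and $\partial_vW$ are bounded in $L^2$. On $\mathcal G$,*

$$
\partial_vW=-2\int\frac{V(t)}{t^3}\,dt+o(1),\qquad S_v=-\pi\beta\,X(V^\sharp)+o(1).
$$

*Proof.* The estimate (2.2) is a function of the data, so $\partial_vW=k^2\partial_vH$. When $v\ne0$, (A.4) gives

$$
\partial_vW=k^2\sum_{|x_j|\le Bk}V(x_j/k)\big(-2x_j^{-3}+O(p^{-3})\big).
$$

This is bounded in $L^2$ by (A.3). On $\mathcal G$, it converges to the stated integral as a Riemann sum. The $L^2$ bound on $S_v$ follows from Lemma A.3(b), applied to a constant multiple of $v$ with $r=k$ and $R=Bk$.

For the rest of the proof we work on $\mathcal G$. The partial fraction expansion of the cotangent gives

$$
S_v=\frac1k\sum_jV'(x_j/k)+\beta\sum_jV(x_j/k)\lim_{N\to\infty}\sum_{|l|\le N,\ l\ne j}\frac1{x_j-x_l}. \tag{B.1}
$$

The first term tends to $\int V'=0$. In the second, only $O(k)$ indices $j$ contribute. For $l>k^3$, the terms $l$ and $-l$ add to $O((k+l^{1/10})/l^2)$. Restricting to $|l|\le k^3$ therefore changes $S_v$ by $O(1/k)$.

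Let $\Phi(s,t)=(V(s)-V(t))/(s-t)$, with $\Phi(s,s)=V'(s)$. We symmetrize the double sum and add its diagonal, whose contribution again tends to zero. This gives

$$
S_v=\frac\beta{2k}\sum_{|j|,|l|\le k^3}\Phi(x_j/k,x_l/k)+o(1). \tag{B.2}
$$

Now expand (B.2) about the configuration $x_j=j$.

*The constant term.* This configuration belongs to $\mathcal G$, and every inner limit in (B.1) vanishes for it. Hence the constant term is $o(1)$.

*The remainder.* The function $\Phi$ vanishes when both arguments lie outside $[-B,B]$. Its second derivatives are bounded by $K/(1+|s|+|t|)$. By symmetry, the Taylor remainder is at most

$$
\frac K{k^3}\sum_{|j|\le2Bk}\ \sum_{|l|\le k^3}\frac{(k+|l|)^{1/5}}{1+|l|/k}=O(k^{-2/5}).
$$

*The linear term.* It equals

$$
\frac\beta k\sum_{|j|\le k^3}\xi_j\cdot\frac1k\sum_{|l|\le k^3}\partial_s\Phi(j/k,l/k). \tag{B.3}
$$

By the definition of $\Phi$, we have $\int_{-T}^T\Phi(s,t)\,dt\to-\pi V^\sharp(s)$ as $T\to\infty$. For $T\ge2B$, the omitted symmetric tail is $V(s)\int_T^\infty2s\,(s^2-t^2)^{-1}dt$. This tail and its $s$-derivative are $O(1/T)$ and vanish for $|s|>B$. In addition,

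$$
\sup_t|\partial_s\Phi(s,t)|+\int|\partial_t\partial_s\Phi(s,t)|\,dt\le K(1+|s|)^{-2}.
$$

Comparing the sum over $l$ with its integral, we obtain

$$
\frac1k\sum_{|l|\le k^3}\partial_s\Phi(s,l/k)=-\pi(V^\sharp)'(s)+O\big(k^{-1}(1+|s|)^{-2}\big).
$$

The error contributes $O(k^{-9/10})$ to (B.3). Replacing $k^{-1}(V^\sharp)'(j/k)$ by $w_j(V^\sharp)$ and restoring the indices $|j|>k^3$ also costs $O(k^{-9/10})$. So (B.3) equals $-\pi\beta X(V^\sharp)+o(1)$. ∎

### B.4 The choice of $V$

The reason for the weight in (2.2) is that the Hilbert transform of $g$ vanishes on the observed interval.

On the upper half-plane, take the branch of $\sqrt{z^2-1}$ with positive imaginary part. The function $1/(1-\mathrm i\sqrt{z^2-1})$ is analytic, bounded and $O(1/|z|)$ there, so it belongs to the Hardy space of exponent two. Its boundary value is $g+\mathrm iV_*$, where

$$
V_*(t)=\operatorname{sgn}(t)\frac{\sqrt{t^2-1}}{t^2}\quad(|t|>1),\qquad V_*(t)=0\quad(|t|\le1).
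$$

It follows that $V_*^\sharp=-g$. The substitution $y=1/t$ gives

$$
2\int\frac{V_*(t)}{t^3}\,dt=4\int_0^1y^2\sqrt{1-y^2}\,dy=\frac\pi4 .
$$

The square of the seminorm (3.2) is a constant multiple of $\int|\omega||\hat\phi(\omega)|^2d\omega$, so the Hilbert transform preserves it. Since $V_*\in L^2$ and $V_*'\in L^{3/2}$, the Hausdorff–Young and Hölder inequalities show that $V_*$ lies in the Sobolev space $H^{1/2}(\mathbb R)$.

Dilate $V_*$ by a factor slightly larger than one, multiply by a wide even cutoff, and convolve with a narrow even mollifier. Each operation can be made to change the function arbitrarily little in $H^{1/2}$. Hence, for each $\varepsilon>0$, there is an odd $V\in C_c^\infty(\mathbb R\setminus[-1,1])$ with

$$
[g+V^\sharp]=[V-V_*]\le\varepsilon,\qquad\left|2\int\frac{V(t)}{t^3}\,dt-\frac\pi4\right|\le\varepsilon. \tag{B.4}
$$

### B.5 Proof of Theorem 1

Put $\sigma^2=1/(4\beta)$. Let $\chi:\mathbb R\to[0,1]$ be continuous, and let $a$ be any real function of $\mathcal T$, possibly depending on $p$. With $Z$ independent of $\mathcal T$, we claim that

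$$
\mathbb E\chi(W-a)-\mathbb E\chi(\sigma Z-a)\to0. \tag{B.5}
$$

For each real $b$, Stein's equation

$$
\sigma^2f_b'(w)-wf_b(w)=\chi(w-b)-\mathbb E\chi(\sigma Z-b)
$$

has a continuously differentiable solution with $|f_b|,|f_b'|\le K_\beta$ (Chen, Goldstein & Shao, 2011, Lemma 2.4). The standard integral formula for $f_b$ is measurable in $b$. The equation also gives $|wf_b(w)|\le K_\beta$.

Choose $V$ as in (B.4). Lemma A.3(a) with $G=f_a(W)$ gives

$$
\mathbb E\big[f_a'(W)\,\partial_vW+f_a(W)S_v\big]=0 .
$$

By the $L^2$ bounds in Lemma B.3, the complement of $\mathcal G$ contributes $o(1)$. On $\mathcal G$, Lemmas B.2 and B.3 give

$$
|\partial_vW+\pi/4|\le\varepsilon+o(1),\qquad S_v=\pi\beta W-\pi\beta X(g+V^\sharp)+o(1).
$$

By Lemma B.1, $\limsup\|X(g+V^\sharp)\|_2\le K_\beta\varepsilon$. Dividing by $\pi\beta$, we conclude that

$$
\limsup\big|\mathbb E[\sigma^2f_a'(W)-Wf_a(W)]\big|\le K_\beta\varepsilon .
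$$

Letting $\varepsilon\to0$ proves (B.5).

Taking $a=0$ shows that $W$ converges in law to $\sigma Z$. Together with Lemma A.2, this proves part (b).

For part (a), take $a=k^2(\hat h-\hat h^{\rm near}_k)/A$. Lemma A.2 gives $k^2(h-\hat h)/A=W-a+o_{\mathbb P}(1)$. For $\eta>0$, choose $\chi$ equal to one on $\{|w|\le(t+\eta)\sigma\}$ and zero outside $\{|w|\le(t+2\eta)\sigma\}$. By (B.5),

$$
\limsup\mathbb P(|\hat h-h|\le t\sigma_k)\le\sup_{b\in\mathbb R}\mathbb P(|Z-b|\le t+2\eta)=\mathbb P(|Z|\le t+2\eta).
$$

Letting $\eta\to0$ completes the proof. ∎

## C. Derivation of main result 2

By Lemma A.2 and reflection symmetry, it suffices to show that

$$
\sum_{j>k}(x_j^{-2}-\bar x_j^{-2})=O_{\mathbb P}(k^{-5/2}).
$$

Put $\bar\xi_j=\bar x_j-j$. We have $x_j\ge j/\Gamma$ for $j>0$, and linear interpolation preserves this inequality. Taylor expansion of both terms about $j$ gives

$$
\Big|\sum_{j>k}(x_j^{-2}-\bar x_j^{-2})+2\sum_{j>k}\frac{\xi_j-\bar\xi_j}{j^3}\Big|\le3\Gamma^4\sum_{j>k}\frac{\xi_j^2+\bar\xi_j^2}{j^4}. \tag{C.1}
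$$

By (A.2), the last sum has expectation $O(k^{-3}\log k)$. Since $\Gamma$ is bounded in probability, the right side is $O_{\mathbb P}(k^{-5/2})$.

In the linear sum, the terms with $j>k^2$ have total $L^1$ norm $O(k^{-4}\sqrt{\log k})$. The other terms lie in the $k-1$ intervals $[a,b]$ with

$$
a=\lfloor k^2/r\rfloor,\qquad b=\lfloor k^2/(r-1)\rfloor,\qquad2\le r\le k .
$$

Since $a\ge k^2/(2r)$, these intervals satisfy

$$
1\le b-a\le\frac{3k^2}{r^2}\le\frac{12a^2}{k^2}. \tag{C.2}
$$

For $a\le j\le b$,

$$
\xi_j-\bar\xi_j=\sum_{l=a}^{b-1}\Big(\mathbf 1_{\{l<j\}}-\frac{j-a}{b-a}\Big)(\xi_{l+1}-\xi_l).
$$

Hence

$$
\sum_{k<j\le k^2}\frac{\xi_j-\bar\xi_j}{j^3}=\sum_{k\le l<k^2}d_l(\xi_{l+1}-\xi_l),
$$

with deterministic coefficients satisfying $|d_l|\le(b-a)a^{-3}$ for $a\le l<b$. By (C.2),

$$
\sum_ld_l^2\le\sum_{[a,b]}\frac{(b-a)^3}{a^6}\le12^3k^{-5}.
$$

Lemma A.1 bounds the $L^2$ norm of this part by $K_\beta k^{-5/2}$. This proves Theorem 2. ∎

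## D. Derivation of main result 3

We move a block of unobserved eigenvalues away from $\lambda$. This changes $H$ while leaving the data unchanged.

Fix $M\ge10$ and put $L=Mk$. Take $p$ so large that $2L<p\min\{1/3,1-\tau\}$. Let $\mathcal Q$ consist of $L$, $2L$ and the observed points that lie in $(L,2L)$ modulo $p$. Then $|\mathcal Q|\le k+2\le3k$.

Convolve the indicator of $\{x\in(L,2L):\operatorname{dist}(x,\mathcal Q)>1/2\}$ with a fixed smooth probability density supported in $(-1/4,1/4)$. Extend the result periodically and call it $v$. This function is admissible, takes values in $[0,1]$, and has derivative bounded by an absolute constant. It equals one at every point of $(L,2L)$ whose distance from $\mathcal Q$ is at least one. Lemma A.3(b), applied to a constant multiple of $v$, gives

$$
\mathbb ES_v^2\le K_\beta L. \tag{D.1}
$$

For $0<y\le\pi/3$, we have $2\cos y/\sin^3y\ge y^{-3}$. Differentiating (A.4) therefore gives

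$$
-\partial_vH\ge(2L)^{-3}\sum_{L<x_j<2L}v(x_j)\ge0. \tag{D.2}
$$

We next show that the last sum is usually of order $L$, whichever points the rule has selected. Let $\mathcal E$ be the event that $(L,2L)$ contains at least $L/2$ points and that

$$
\sum_{|x_j|\le2L}Y_j(1)\le\frac{ML}{144}.
$$

The first condition holds if $|\xi_j|<L/5$ for $j=\lceil6L/5\rceil$ and $j=\lfloor9L/5\rfloor$. By (A.2), (A.3) and Markov's inequality,

$$
\mathbb P(\mathcal E^c)\le K_\beta/M. \tag{D.3}
$$

Let $N_m$ count the points in $(L,2L)\cap[m,m+1)$. On $\mathcal E$, we have $\sum_mN_m^2\le ML/144$. The points within distance one of $\mathcal Q$ occupy at most $9k$ of these unit intervals. By Cauchy–Schwarz, their number is at most

$$
\sqrt{9k\cdot ML/144}=L/4 .
$$

Thus at least $L/4$ points have $v(x_j)=1$. By (D.2), $-\partial_vH\ge1/(32L^2)$ on $\mathcal E$.

For $\eta>0$, apply Lemma A.3(a) to

$$
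G=\arctan\frac{H-\hat h/A}\eta .
$$

Since $\hat h$ is a function of the data, (D.2) shows that $-\partial_vG\ge0$ everywhere. Using (D.1), we obtain

$$
\frac{\mathbb P\big(\{|H-\hat h/A|\le\eta\}\cap\mathcal E\big)}{64L^2\eta}\le\mathbb E[-\partial_vG]=\mathbb E[GS_v]\le K_\beta\sqrt L .
$$

Together with (D.3), this gives

$$
\mathbb P(|H-\hat h/A|\le\eta)\le K_\beta\big(\eta\,(Mk)^{5/2}+M^{-1}\big).
$$

Choose $\eta=2\varepsilon k^{-5/2}$ and $M=10\varepsilon^{-2/7}$. The right side is then at most $K_\beta\varepsilon^{2/7}$. By Lemma A.2, $|h/A-H|\le\varepsilon k^{-5/2}$ with probability tending to one. This proves Theorem 3. ∎

*Proof of Corollary 4.* If $k\to\infty$, use (2.4) with parameter $\lfloor k/4\rfloor$. Theorem 2 and the tightness of $A/h$ give $\hat h/h\to1$ in probability.

Conversely, suppose that $\hat h/h\to1$ in probability and that $k$ is bounded along a subsequence. Since $h/A$ is tight, $(\hat h-h)/A\to0$ in probability. For small $\varepsilon$, this contradicts Theorem 3 along that subsequence. ∎
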